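# On Output Allocation for LTI Systems: A Short Proof from One Value of the Transfer Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the output allocation theorem of Yang, Gallo, Barboni, Ferrari, Serrani and Parisini. The problem is to find a non-trivial subspace of the output space along which an unknown disturbance can be injected without destroying left-invertibility. Consider a left-invertible LTI system with $m\ge1$ inputs, $p>m$ outputs and transfer matrix $G$. For all but finitely many real $\lambda$, every complement of $\operatorname{Im}G(\lambda)$ is a solution, and its dimension $p-m$ is the largest possible. If the system is also controllable and its output map has rank greater than $m$, the same argument gives a solution with the additional geometric properties of the original construction. We also show that the class of solutions has no supremal element, which answers a question left open by those authors.

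**Index Terms.** Output redundancy, system invertibility, transfer matrices, geometric approach.

## I. Introduction

In this paper, the allocation of a disturbance to redundant outputs is reduced to the choice of a complementary subspace. We consider real LTI systems of the form

$$x^+=Ax+Bu,\qquad y=Cx, \tag{1}$$

with $m\geq 1$ inputs and $p$ outputs, where $x^+$ is the derivative or the next value of $x$. To conceal $u$ from an eavesdropper, Yang et al. [1] propose to transmit $y_d=y+Dd$ in place of $y$. The disturbance $d$ takes values in a subspace $\mathscr D$ of the output space, and $D$ is the insertion map of $\mathscr D$. A legitimate user, who knows $\mathscr D$ and the initial state but not $d$, must still be able to recover $u$.

The main theorem of [1], Theorem 3 there, states that a suitable $\mathscr D\neq0$ exists whenever (1) is controllable, observable, left-invertible and *weakly output-redundant*, meaning that $\operatorname{rank}C=p>m$. Its proof gives more [1, Proposition 3]. The subspace can be taken inside $C\mathscr S^*$, where $\mathscr S^*$ is the infimal unobservability subspace containing $\operatorname{Im}B$, and $d$ can be recovered from an observer error system taken modulo $\mathscr S^*$. We prove both statements without using any result of [1].

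### A. Brief Literature Review

The only earlier proof known to us is that of [1], whose arXiv version is the basis for our numbering and comparisons. That proof imports a dimension bound for $\mathscr S^*$, an observability lemma for the quotient system, and a geometric test for left-invertibility. It then builds $\mathscr D$ in two stages, the second of which compares two supremal controlled invariant subspaces.

Our tools are classical. The rank test for left-invertibility goes back at least to Sain and Massey [2]; see also [3, Chapter 8]. Sandberg and Teixeira [4] use the rank of an augmented transfer matrix to separate attacks from disturbances. Completing or reducing a non-square system to an invertible one is the idea behind squaring up [5] and squaring down [6]. Those works address the harder task of placing zeros, and our Theorem 1 is an elementary instance of their idea.

In Section V, the subspace used in Lemma 2 is the minimal conditioned invariant of Basile and Marro [7]. The identity in Lemma 3 is the standard factorization by output injection [8]. The use of quotients by unobservability subspaces is due to Massoumnia [9]. The equality $\dim C\mathscr S^*=m$ is contained in [1, Lemma 3], where it is quoted from earlier work; we prove it directly.

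### B. Contributions and outline of the paper

For left-invertible systems with $p>m$, the contributions are as follows:

1. We deduce the existence theorem of [1] from the rank test in a few lines, with the optimal dimension $p-m$. Controllability, observability and the rank condition on $C$ are not needed (Theorem 1).
2. When $(A,B)$ is controllable and $\operatorname{rank}C>m$, we recover the geometric refinement by choosing one vector of $C\mathscr S^*$ outside $\operatorname{Im}G(\lambda)$. The same vector works for all friends of $\mathscr S^*$ (Theorem 2).
3. We show that no supremal solution exists (Corollary 1).

Section II collects notation and the rank test, which is proved in the Appendix for completeness. Section III states and solves the problem. Sections IV and V treat strong and weak output redundancy. Section VI gives an example, and Section VII concludes.

## II. Notation and Preliminaries

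### A. Notation

The state, input and output spaces are $\mathscr X\simeq\mathbb R^n$, $\mathscr U\simeq\mathbb R^m$ and $\mathscr Y\simeq\mathbb R^p$. A map is *monic* if its kernel is zero, and $\sigma(A)$ is the spectrum of $A$. The transfer matrix of (1) is

$$G(s)=C(sI-A)^{-1}B .$$

### B. Preliminaries on the Geometric Approach

We write $\langle\mathscr K\,|\,A\rangle$ for the largest $A$-invariant subspace contained in $\mathscr K$. An *unobservability subspace* is one of the form $\langle\operatorname{Ker}HC\,|\,A+LC\rangle$, with $L:\mathscr Y\to\mathscr X$ and $H:\mathscr Y\to\mathscr Y$. The smallest one containing $\operatorname{Im}B$ is denoted by $\mathscr S^*$ [9, Section 2.3].

A *friend* of $\mathscr S^*$ is a map $L$ such that $\mathscr S^*$ is invariant under $A_L:=A+LC$. Friends exist by definition. These notions are needed only in Section V.

### C. Preliminaries on Left-Invertibility

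In continuous time, signals are integrable functions on $[0,T]$, $T>0$, identified when equal almost everywhere. Any linear subspace of these that contains the polynomials serves equally well. In discrete time, signals are sequences indexed by $t=0,1,2,\dots$, as is customary, since on a finite window the last input sample never reaches the output of (1).

A system is *left-invertible* if, from the zero initial state, only the zero input produces the zero output. By linearity, this means that the output and the initial state determine the input.

**Lemma 1 (Rank test).** *Let $F(s)$ be the transfer matrix of a system $x^+=Ax+Bw$, $y=Cx+Ew$. The system is left-invertible if and only if $F(\lambda)$ is monic for some real $\lambda\notin\sigma(A)$. In that case $F(\lambda)$ is monic for all but finitely many real $\lambda$.*

## III. Problem Formalization and Its Solvability

Given a subspace $\mathscr D\subseteq\mathscr Y$ with insertion map $D$, consider the system

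$$x^+=Ax+Bu,\qquad y_d=Cx+Dd. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** *System (1) is left-invertible, and $m\ge1$.*

**Problem 1** ([1, Problem 2]). *Find a subspace $\mathscr D\ne0$ for which (2) is left-invertible with respect to the pair $(u,d)$.*

Call a real number $\lambda\notin\sigma(A)$ *regular* if $G(\lambda)$ is monic, that is, if $\dim\operatorname{Im}G(\lambda)=m$. By Lemma 1, all but finitely many real numbers are regular.

**Proposition 1.** *A subspace $\mathscr D\neq0$ solves Problem 1 if and only if*

$$\mathscr D\cap\operatorname{Im}G(\lambda)=0 \tag{3}$$

*for some regular $\lambda$. In that case (3) holds for all but finitely many regular $\lambda$.*

*Proof.* The transfer matrix of (2) is $[\,G(s)\ \ D\,]$. Its value at a real $\lambda\notin\sigma(A)$ is monic exactly when $\lambda$ is regular and (3) holds. Apply Lemma 1. ∎

The main result follows at once.

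**Theorem 1.** *Problem 1 is solvable if and only if $p>m$. In that case, for any regular $\lambda$, every complement of $\operatorname{Im}G(\lambda)$ in $\mathscr Y$ is a solution. Its dimension $p-m$ is the largest possible.*

*Proof.* Since $\dim\operatorname{Im}G(\lambda)=m$, a subspace satisfying (3) has dimension at most $p-m$. A complement of $\operatorname{Im}G(\lambda)$ satisfies (3) and attains this bound. It is non-trivial exactly when $p>m$. ∎

Weakly output-redundant systems have $p>m$, so Theorem 1 contains [1, Theorem 3]. It also contains the necessary condition [1, Theorem 1]. In coordinates, one may take $\mathscr D=\operatorname{Ker}G(\lambda)^\top$.

It is asked in [1, Remark 7] whether the algorithm given there produces the supremal solution. The answer is negative, because there is none.

**Corollary 1.** *Let $p>m$. Every solution of Problem 1 is contained in a solution of dimension $p-m$, but no solution contains all the others.*

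*Proof.* A subspace satisfying (3) extends to a complement of $\operatorname{Im}G(\lambda)$, which proves the first claim. For the second, fix a regular $\lambda$. Each vector outside the proper subspace $\operatorname{Im}G(\lambda)$ spans a solution, and these vectors together span $\mathscr Y$. But $\mathscr Y$ is not a solution, since $p>p-m$. ∎

*Strategy for reconstructing the input.* Let $\mathscr D$ be a complement of $\operatorname{Im}G(\lambda)$, and let $K:\mathscr Y\to\mathbb R^m$ have kernel $\mathscr D$. Then $Ky_d=KCx$ is free of the disturbance. Since $KG(\lambda)$ is invertible, the square system $\{KC,A,B\}$ is left-invertible, and inverting it recovers $u$. We make no claim about the stability of this inverse.

## IV. Strong Output Redundancy

System (1) is *strongly output-redundant* if $\operatorname{rank}C=m<p$. The separate theorem for this class [1, Theorem 2] is also a case of Proposition 1.

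**Corollary 2.** *If $\operatorname{rank}C=m<p$, a subspace $\mathscr D\ne0$ solves Problem 1 if and only if $\mathscr D\cap\operatorname{Im}C=0$.*

*Proof.* For regular $\lambda$, the inclusion $\operatorname{Im}G(\lambda)\subseteq\operatorname{Im}C$ is an equality, since both subspaces have dimension $m$. ∎

## V. Weak Output Redundancy

We now prove the geometric refinement of the existence theorem. Let $P$ and $P_Y$ be the canonical projections onto $\mathscr X/\mathscr S^*$ and $\mathscr Y/C\mathscr S^*$. For a friend $L$ of $\mathscr S^*$, define the induced maps by

$$\bar A_LP=PA_L,\qquad \bar CP=P_YC .$$

For $\mathscr D\subseteq C\mathscr S^*$, the quotient system of [1] is

$$\bar x^+=\bar A_L\bar x+PLDd,\qquad \bar y=\bar C\bar x. \tag{4}$$

It describes the error of the observer $\hat x^+=A_L\hat x-Ly_d$ through $\bar x=P(x-\hat x)$ and $\bar y=P_Y(y_d-C\hat x)$. The goal is a solution $\mathscr D\subseteq C\mathscr S^*$ of Problem 1 for which (4) is also left-invertible.

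### A. Properties of $C\mathscr S^*$

**Lemma 2.** $\dim C\mathscr S^*\le m$.

*Proof.* Let $\mathscr W\subseteq\mathscr X$ have least dimension among the subspaces satisfying

$$\operatorname{Im}B+A(\mathscr W\cap\operatorname{Ker}C)\subseteq\mathscr W, \tag{5}$$

of which $\mathscr X$ is one. The left side of (5) is monotone in $\mathscr W$, so it is itself such a subspace, and therefore equals $\mathscr W$. Hence $\dim\mathscr W\le m+\dim(\mathscr W\cap\operatorname{Ker}C)$, that is, $\dim C\mathscr W\le m$.

The map $C$ is monic on a complement of $\mathscr W\cap\operatorname{Ker}C$ in $\mathscr W$, so we can choose $L_0$ such that $A+L_0C$ vanishes on that complement. By (5), $\mathscr W$ is then invariant under $A+L_0C$. Choose $H$ with $\operatorname{Ker}H=C\mathscr W$. The unobservability subspace $\langle\operatorname{Ker}HC\,|\,A+L_0C\rangle$ contains $\mathscr W\supseteq\operatorname{Im}B$, so it contains $\mathscr S^*$. Thus $HC\mathscr S^*=0$, which gives $C\mathscr S^*\subseteq C\mathscr W$. ∎

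**Lemma 3.** *Let $L$ be a friend of $\mathscr S^*$, and let $\lambda\notin\sigma(A_L)$ be regular. Then*

$$M:=I+C(\lambda I-A_L)^{-1}L$$

*is invertible and maps $\operatorname{Im}G(\lambda)$ onto $C\mathscr S^*$. In particular, $\dim C\mathscr S^*=m$.*

*Proof.* Since $(\lambda I-A_L)+LC=\lambda I-A$, we have

$$MC(\lambda I-A)^{-1}=C(\lambda I-A_L)^{-1}. \tag{6}$$

Multiplying (6) on the right by $L$ gives $M\big(I-C(\lambda I-A)^{-1}L\big)=I$, so $M$ is invertible.

Multiplying (6) on the right by $B$ gives $MG(\lambda)=C(\lambda I-A_L)^{-1}B$. The image of this map lies in $C\mathscr S^*$, because $\mathscr S^*$ is $A_L$-invariant and contains $\operatorname{Im}B$. That image has dimension $m$, so it equals $C\mathscr S^*$ by Lemma 2. ∎

### B. Design of $\mathscr D$

The two requirements on $\mathscr D$ turn out to coincide.

**Proposition 2.** *Let $0\neq\mathscr D\subseteq C\mathscr S^*$, and let $L$ be any friend of $\mathscr S^*$. Then (4) is left-invertible if and only if $\mathscr D$ solves Problem 1.*

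*Proof.* Let $\lambda\notin\sigma(A_L)$ be regular; this excludes only finitely many real numbers. Since $P_YD=0$, the transfer matrix of (4) at $\lambda$ is

$$\bar C(\lambda I-\bar A_L)^{-1}PLD=P_YC(\lambda I-A_L)^{-1}LD=P_YMD .$$

By Lemma 3, its kernel is $\mathscr D\cap M^{-1}(C\mathscr S^*)=\mathscr D\cap\operatorname{Im}G(\lambda)$. The claim follows from Lemma 1 and Proposition 1. ∎

**Theorem 2.** *Assume that $(A,B)$ is controllable and $\operatorname{rank}C>m$. Then Problem 1 has a solution $\mathscr D\subseteq C\mathscr S^*$ such that (4) is left-invertible for every friend $L$ of $\mathscr S^*$.*

*Proof.* Since $\operatorname{rank}C>m=\dim C\mathscr S^*$, we have $P_YC\ne0$. By controllability, some coefficient of

$$P_YG(s)=\sum_{k\ge0}P_YCA^kB\,s^{-k-1}$$

is nonzero. Hence $P_YG(\lambda)\ne0$ for some regular $\lambda$. The subspaces $\operatorname{Im}G(\lambda)$ and $C\mathscr S^*$ are then distinct and both have dimension $m$, so some $v\in C\mathscr S^*$ lies outside $\operatorname{Im}G(\lambda)$. Take $\mathscr D=\operatorname{span}\{v\}$ and apply Propositions 1 and 2. ∎

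Theorem 2 covers all controllable weakly output-redundant systems, and so contains [1, Proposition 3]. Observability has not been used.

**Remark 1 (Maximum coverage inside $C\mathscr S^*$).** For regular $\lambda$, a complement of $C\mathscr S^*\cap\operatorname{Im}G(\lambda)$ in $C\mathscr S^*$ has dimension $\operatorname{rank}P_YG(\lambda)$. By Proposition 1, under the hypotheses of Theorem 2, the largest dimension of a solution inside $C\mathscr S^*$ is therefore the rank of $P_YG(s)$ over $\mathbb R(s)$. This is at most $m$. If $p>2m$, Corollary 1 shows that every such solution can be enlarged in $\mathscr Y$.

**Remark 2.** Controllability cannot simply be dropped from Theorem 2. For $A=0$, $B=e_1$ and $C=I_2$, one has $C\mathscr S^*=\operatorname{span}\{e_1\}=\operatorname{Im}G(\lambda)$ for every regular $\lambda$. No solution then lies in $C\mathscr S^*$.

## VI. Illustrating Example

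Consider the chain $x_1^+=x_2$, $x_2^+=x_3$, $x_3^+=u$ with $C=I_3$. Here $m=1$, $p=3$ and $G(1)=[\,1\ \ 1\ \ 1\,]^\top$.

By Theorem 1, every plane not containing $G(1)$ is a solution. Two such planes are $\operatorname{span}\{e_1,e_2\}$ and $\operatorname{span}\{e_2,e_3\}$. Their sum is $\mathscr Y$, which is not a solution.

Taking $L=-A$ shows that every subspace of $\mathscr X$ is an unobservability subspace, so $C\mathscr S^*=\operatorname{Im}B=\operatorname{span}\{e_3\}$. This line does not contain $G(1)$, and it is the solution given by Theorem 2. For $L=-A$, system (4) reads

$$\bar x_1^+=0,\qquad \bar x_2^+=-d,\qquad \bar y=\bar x,$$

which is visibly left-invertible.

## VII. Conclusions and Future Work

For a left-invertible system, the solutions of the output allocation problem are exactly the non-trivial subspaces that meet $\operatorname{Im}G(\lambda)$ only at zero for some regular $\lambda$. When $p>m$, this gives the existence theorem of [1], the optimal dimension, and the absence of a supremal solution. When $(A,B)$ is controllable and $\operatorname{rank}C>m$, it also gives the geometric refinement.

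These results concern reconstruction by the legitimate user. Choosing $\mathscr D$ to obtain a stable inverse, or a privacy guarantee against a given eavesdropper, requires further analysis.

## Appendix: Proof of the Rank Test

Let $J$ denote integration from $0$ in continuous time, and the unit delay with $(Jv)(0)=0$ in discrete time.

For every nonzero polynomial $f(z)=\sum_{i=0}^kf_iz^i$, the operator $f(J)$ is injective. In discrete time it is multiplication by $f$ on formal power series. In continuous time, if $f(J)v=0$, then $\varphi=J^kv$ solves $\sum_if_i\varphi^{(k-i)}=0$ with zero initial data. Thus $\varphi=0$, and so $v=0$.

The trajectory from the zero state satisfies $(I-JA)x=JBw$. Put $a(z)=\det(I-zA)$, a nonzero polynomial. Multiplying by the adjugate gives $a(J)y=Q(J)w$, where

$$Q(z)=zC\operatorname{adj}(I-zA)B+a(z)E=a(z)F(1/z)$$

is a polynomial matrix. Hence $y=0$ if and only if $Q(J)w=0$.

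Suppose that $Q$ has full column rank over $\mathbb R(z)$. The adjugate of a nonsingular maximal square submatrix yields a polynomial matrix $R$ with $RQ=fI$ and $f\ne0$. Then $Q(J)w=0$ implies $f(J)w=0$, so $w=0$.

Otherwise, $Qv=0$ for some nonzero polynomial vector $v$. Applying $v(J)$ to the constant scalar signal $1$ gives a nonzero input with zero output.

The system is therefore left-invertible exactly when $F$ has full column rank over $\mathbb R(s)$. This means that some minor of $F$ involving all its columns is a nonzero rational function. Such a minor has only finitely many zeros, and Lemma 1 follows. ∎
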